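# A Counterexample and a Short Regret Proof for Generalized Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Kim, Lee and Paik (2023) states that their algorithm `DDRTS-GLM` has regret $O(\sqrt{\kappa^{-1}\phi^{-1}T\log NT})$ over $T$ rounds with $N$ arms. Here $\kappa$ bounds the reward variance from below, and $\phi$ bounds the eigenvalues of the second moment of the contexts from below. We show that this theorem is false as stated. On a two-armed instance satisfying all its assumptions, `DDRTS-GLM` has linear regret with a probability that does not shrink with the confidence parameter. We then prove the same inequality, under the same assumptions and with the same probability, for a different and simpler algorithm. In the leading term, the constant is smaller and $\phi^{-1}$ is replaced by the dimension $d\le\phi^{-1}$. The proof consists of two short lemmas and a telescoping sum.

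## 1 Introduction

In a contextual bandit, a learner is shown one feature vector per arm, plays an arm, and sees only the reward of that arm. In a generalized linear bandit (GLB), the mean reward is a known increasing function of an unknown linear form in the features. Confidence ellipsoids lead to regret $\tilde O(d\sqrt T)$. With finitely many arms, $\tilde O(\sqrt{dT})$ is possible, usually through the layered elimination scheme of Auer (2002).

Kim, Lee and Paik (2023), abbreviated KLP, proposed to avoid that scheme by combining Thompson sampling with a doubly robust estimator. Their Theorem 5.1 asserts that, under Assumptions 1–5 below, `DDRTS-GLM` satisfies

$$
R(T)\le L_1S^*\mathcal T_*+O\!\left(\phi^{-3}\kappa^{-3}\log^2T\right)+(16L_1+32L_1^2)\sqrt{\frac{6T}{\kappa\phi}\log\frac{2NT}{\delta}}\tag{1}
$$

with probability at least $1-8\delta$, where $\mathcal T_*$ is logarithmic in $T$.

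Our aim was a simpler proof of this theorem. **No proof exists for `DDRTS-GLM`, because the assertion is false.** What can be proved is (1) itself once the algorithm is replaced. Our contributions are the following.

- We give an index algorithm, `PEB-GLM`, that satisfies (1) under Assumptions 1–5 with probability at least $1-8\delta$, for all $T$ simultaneously (Theorem 5.1). Like `DDRTS-GLM`, it is not told $T$, $S^*$ or $\phi$.
- The analysis uses no pseudo-rewards, resampling, covering numbers, vector martingales or arm elimination. Its main tool is an elliptical potential lemma with no logarithmic factor (Lemma 5.4).
- We show that `DDRTS-GLM` can have linear regret for every fixed choice of its tuning parameters (Theorem 5.5). The adjustment proposed in KLP's appendix does not prevent this.

**Table 1.** Leading terms of regret bounds under Assumptions 1–5.

| Algorithm | Regret bound | Model |
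|---|---|---|
| `SupCB-GLM` (Li, Lu and Zhou 2017) | $O(\kappa^{-1}\sqrt{dT\log NT}\,\log T)$ | GLM |
| `SupLogistic` (Jun et al. 2021) | $O(\sqrt{dT\log NT}\,\log T)$ | Logistic |
| `DDRTS-GLM` (KLP), refuted here | $O(\sqrt{\kappa^{-1}\phi^{-1}T\log NT})$ | GLM |
| `PEB-GLM` (Theorem 5.1) | $O(\sqrt{\kappa^{-1}dT\log NT})$ | GLM |

## 2 Generalized linear contextual bandit problem

Round $t$ begins with a tuple of contexts $\mathcal X_t=(X_{1,t},\dots,X_{N,t})$ in $\mathbb R^d$. The learner chooses $a_t\in[N]$ and receives $Y_t$. Given the past, $\mathcal X_t$ and $a_t$, the reward has density $\exp\{y\theta-b(\theta)\}$ with respect to a fixed measure, where $\theta=X_{a_t,t}^\top\beta^*$. The function $b$ is known and $\beta^*$ is not. Writing $\mu=b'$, the reward has mean $\mu(\theta)$ and variance $\mu'(\theta)$. The regret is

$$
R(T)=\sum_{t=1}^T\mathtt{regret}(t),\qquad \mathtt{regret}(t)=\max_i\mu(X_{i,t}^\top\beta^*)-\mu(X_{a_t,t}^\top\beta^*).
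$$

We write $\|x\|$ for the Euclidean norm and $\|x\|_A^2=x^\top Ax$.

## 3 Related works

Li, Lu and Zhou (2017) and Jun et al. (2021) obtain the order $\sqrt{dT}$ from Auer's scheme and a fixed-design bound for the maximum likelihood estimator. Bae and Lee (2026) remove the eigenvalue assumption for logistic rewards within the same scheme. These bounds carry more logarithmic factors than (1). Our uniform warm-up and Lemma 5.3 follow the first two papers. We also use the self-concordance technique of Bach (2010), which applies to all bounded exponential families (see Sawarni et al. 2024).

For i.i.d. contexts, a second line of work freezes the estimate during a batch and explores by experimental design (Ruan, Yang and Zhou 2021; Zanette et al. 2021; Zhang, Ji and Zhou 2021). The closest algorithms to ours are those of Yu and Oh (2026), which update the Gram matrix inside a batch without looking at rewards. For linear rewards, they use elimination to obtain expected regret $O(\sqrt{dT\log(NT)\log d\log\log T})$ with only $O(\log\log T)$ updates. Ruan, Yang and Zhou construct designs of variance $O(d\log d)$ and remark that $O(d)$ is attainable. Lemma 5.4 attains $O(d)$ online, by a greedy rule that goes back to Wynn (1970).

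Several other ingredients are borrowed. Squared bonuses with a growing coefficient, analyzed over policies, appear in Xu and Zeevi (2020). Refitting on the previous epoch is used by Simchi-Levi and Xu (2022). The trade between estimated reward and coverage in Lemma 5.4 is of the kind studied by Agarwal et al. (2014) and Qin and Zhang (2026), and through log-determinants by Foster et al. (2020). That a pessimistic estimate only needs coverage of the optimal policy is a principle of offline reinforcement learning (Jin, Yang and Wang 2021). We have not found the proof of Lemma 5.4 or the telescoping argument of Section 5.2 in earlier work.

The counterexample uses the familiar way in which greedy algorithms fail (see Slivkins, Xu and Zuo 2025). KLP themselves report that a martingale lemma used in their proof fails (Remark G.2 of the arXiv version). They state that an adjustment of the algorithm preserves their theorems.

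## 4 Proposed methods

### 4.1 A pessimistic estimate from one epoch

Time is divided into epochs $k=0,1,2,\dots$, with parameters

$$
n_k=2^k,\quad \ell_k=\log\frac{2n_k}{\delta},\quad \bar\ell_k=\ell_k+\log N,\quad \Lambda_k=\frac{(200Bd)^2\ell_k}{\kappa},\quad \eta_k=3\sqrt{\frac{\bar\ell_k}{\kappa dn_k}}.
$$

The constants $B$ and $\kappa$ are those of Assumptions 2 and 3.

Let $(x_j,Y_j)$ run over all contexts played and rewards received in epoch $k$, and put $A_k=\sum_jx_jx_j^\top$. Let $\widehat\beta_k$ solve the likelihood equation

$$
\sum_j\{Y_j-\mu(x_j^\top\beta)\}x_j=0,\tag{2}
$$

with $\widehat\beta_k=0$ if there is no solution. The next epoch scores a context $x$ by

$$
f_{k+1}(x)=x^\top\widehat\beta_k-P_k(x),\qquad P_k(x)=\frac{\eta_kn_k}{8}\|x\|^2_{A_k^{-1}}.\tag{3}
$$

### 4.2 Pessimistic estimate plus bonus algorithm

**Algorithm 1 (`PEB-GLM`).** The inputs are $\kappa$, $B$ and $\delta$. Set $f_0=0$. For $k=0,1,2,\dots$:

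1. Set $V=0$. Whenever a context $x$ is played in this epoch, add $xx^\top$ to $V$.
2. *Warm-up rounds.* Play uniformly random arms until $V\succeq\Lambda_kI$.
3. *Main rounds.* For $s=1,\dots,n_k$, play the first arm whose context $x$ maximizes
$$f_k(x)+\eta_ks\,\|x\|^2_{V^{-1}}.$$
4. Compute $f_{k+1}$ from (2) and (3).

The arms played in an epoch do not depend on the rewards of that epoch. Hence (2) is a fixed-design problem.

## 5 Regret analysis

Sections 5.1 and 5.2 establish the bound for `PEB-GLM`. Section 5.3, which can be read separately, refutes it for `DDRTS-GLM`.

### 5.1 A regret bound of `PEB-GLM`

The assumptions are those of KLP.

**Assumption 1 (Boundedness).** All contexts have norm at most $1$, and $\|\beta^*\|\le S^*$.

**Assumption 2 (Bounded rewards).** Almost surely, $|Y_t|\le B$.

**Assumption 3 (Mean function).** For some $r>0$, we have $0<\kappa\le\mu'\le L_1$ on $[-S^*-r,S^*+r]$.

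**Assumption 4 (I.i.d. contexts).** Each $\mathcal X_t$ is drawn from a fixed law $\mathcal P_X$, independently of the past. Contexts of the same round may be dependent.

**Assumption 5 (Positive definiteness).** For some $\phi>0$, we have $\mathbb E[N^{-1}\sum_iX_{i,t}X_{i,t}^\top]\succeq\phi I$.

Taking traces in Assumption 5 gives $d\le\phi^{-1}$. All laws in the reward family have the same null sets, so all are supported in $[-B,B]$, and $b$ is smooth on $\mathbb R$. Since $\mu'$ and $\mu''$ are the second and third central moments,

$$
\kappa\le B^2\qquad\text{and}\qquad|\mu''|\le2B\mu'\ \text{ on }\mathbb R.\tag{4}
$$

**Theorem 5.1 (A regret bound of `PEB-GLM`).** *Let Assumptions 1–5 hold and let $\delta\in(0,1)$. With probability at least $1-8\delta$, for every $T\ge1$,*

$$
R(T)\le36L_1\sqrt{\frac{dT}{\kappa}\log\frac{2NT}{\delta}}+\frac{CB^3d^2}{\kappa\phi}\log_2(2T)\log\frac{2T}{\delta},\tag{5}
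$$

*where $C=3\cdot10^5$.*

**Remark 5.2.** Inequality (5) implies (1). Its first term is at most the last term of (1), because $36<16\sqrt6$ and $d\le\phi^{-1}$. Its second term is $O(\phi^{-3}\kappa^{-3}\log^2T)$, because $d^2/(\kappa\phi)\le L_1^2\phi^{-3}\kappa^{-3}$. As in KLP, this $O(\cdot)$ hides $\log(1/\delta)$ and constants of the reward family. The term $L_1S^*\mathcal T_*$ is not needed.

### 5.2 Key derivations for the regret bound

A *policy* $\pi$ is a measurable rule that selects one vector $\pi(\mathcal X)$ from each tuple $\mathcal X$. For a function $h$ on the unit ball, write

$$
h[\pi]=\int h(\pi(\mathcal X))\,d\mathcal P_X(\mathcal X),\qquad \|\pi\|_A^2=\int\|\pi(\mathcal X)\|_A^2\,d\mathcal P_X(\mathcal X).
$$

When $h$, $A$ or $\pi$ is random, it is held fixed in these integrals. The following two lemmas are proved in Appendix A.

**Lemma 5.3 (Prediction error bound).** *Let $\ell\ge\log2$ and $\bar\ell=\ell+\log N$. Fix vectors $x_1,\dots,x_m$ in the unit ball with $A=\sum_jx_jx_j^\top\succeq(200Bd)^2\kappa^{-1}\ell I$. Let $Y_j$ be independent rewards with parameters $x_j^\top\beta^*$. With probability at least $1-4e^{-\ell}$, equation (2) has a unique solution $\widehat\beta$, and every policy $\pi$ satisfies*

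$$
\left|\int\pi(\mathcal X)^\top(\widehat\beta-\beta^*)\,d\mathcal P_X\right|\le\frac32\sqrt{\bar\ell/\kappa}\;\|\pi\|_{A^{-1}}.
$$

**Lemma 5.4 (Elliptical potential without a logarithm).** *Fix $\eta>0$, $n\ge1$, $\ell\ge\log2$, a matrix $V_0\succeq200^2\ell I$, and a bounded measurable function $f$ on the unit ball. Let $\mathcal X_1,\dots,\mathcal X_n$ be independent draws from $\mathcal P_X$. For $s=1,\dots,n$, let the policy $\pi_s$ select the first maximizer of $f(x)+\eta s\|x\|^2_{V_{s-1}^{-1}}$, and put $x_s=\pi_s(\mathcal X_s)$ and $V_s=V_{s-1}+x_sx_s^\top$. With probability at least $1-2e^{-\ell}$, every policy $\pi$ satisfies*

$$
f[\pi]+\frac{\eta n}{2}\|\pi\|^2_{V_n^{-1}}\le\frac1n\sum_{s=1}^nf[\pi_s]+2\eta d.
$$

**Proof of Theorem 5.1.**

*Step 1. The good event.* Consider epoch $k$, conditionally on all earlier epochs. By (4), $\Lambda_k\ge200^2d^2\ell_k$. Three facts hold.

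- Apply Lemma B.2 to $\lceil2\Lambda_k/\phi\rceil$ uniform plays. The warm-up lasts at most $3\Lambda_k/\phi$ rounds, except with probability $de^{-\Lambda_k/4}\le e^{-\ell_k}$. It is finite almost surely, by the law of large numbers.
- Given also the contexts and uniform draws of the epoch, its length and arms are fixed and its rewards are independent. So Lemma 5.3 applies to $\widehat\beta_k$, with $\ell=\ell_k$.
- Given the warm-up, Lemma 5.4 applies to the main rounds, with $f=f_k$, $\ell=\ell_k$ and $V_n=A_k$. Call their policies $\pi_{k,s}$.

All these conclusions hold in every epoch, except with probability $\sum_{k\ge0}7e^{-\ell_k}=7\delta$. We work on this event.

*Step 2. Telescoping.* Let $g(x)=x^\top\beta^*$, and let the policy $\pi^*$ maximize $g$. For $\widehat\beta_k$, the bound in Lemma 5.3 equals

$$
\frac{\eta_k}{2}\sqrt{dn_k}\,\|\pi\|_{A_k^{-1}}\le P_k[\pi]+\frac{\eta_kd}{2},
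$$

where we used the AM–GM inequality. By (3), every policy $\pi$ therefore satisfies

$$
g[\pi]-2P_k[\pi]-\frac{\eta_kd}{2}\le f_{k+1}[\pi]\le g[\pi]+\frac{\eta_kd}{2}.\tag{6}
$$

In an epoch $k\ge1$, Lemma 5.4 with $\pi=\pi^*$ reads

$$
f_k[\pi^*]+4P_k[\pi^*]\le\frac1{n_k}\sum_sf_k[\pi_{k,s}]+2\eta_kd.
$$

Bound $f_k$ on both sides by (6), and multiply by $n_k=2n_{k-1}$. With $\Phi_k=4n_kP_k[\pi^*]\ge0$ and $c_k=\eta_kdn_k$, the result is

$$
\sum_{s=1}^{n_k}\big(g[\pi^*]-g[\pi_{k,s}]\big)\le\Phi_{k-1}-\Phi_k+2c_{k-1}+2c_k.\tag{7}
$$

Let round $T$ lie in epoch $K$, so that $n_K\le T$. We have $\Phi_0\le2c_0$ and $c_k=3\sqrt{dn_k\bar\ell_k/\kappa}\le2^{(k-K)/2}c_K$ for $k\le K$. Summing (7) gives

$$
\sum_{k=1}^K\sum_{s=1}^{n_k}\big(g[\pi^*]-g[\pi_{k,s}]\big)\le2\sum_{k=0}^{K-1}c_k+2\sum_{k=0}^{K}c_k\le(6+4\sqrt2)c_K\le35\sqrt{\frac{dT}{\kappa}\log\frac{2NT}{\delta}}.\tag{8}
$$

The summands on the left are nonnegative, so the bound also holds for the sum stopped at round $T$.

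*Step 3. From policies to regret.* In main round $s$ of epoch $k\ge1$, the regret lies in $[0,2B]$. Its mean given the past is at most $L_1(g[\pi^*]-g[\pi_{k,s}])$. Whether a round is of this kind is determined by the past, so Lemma B.1 applies to the regret of these rounds. Take $\epsilon=1/200$ there. Except with a further probability $\delta$, for every $T$, these rounds contribute at most $1.005L_1$ times the bound in (8), plus $400B\log(1/\delta)$.

The warm-ups contribute at most $6B(K+1)\Lambda_K/\phi$, and the main round of epoch $0$ contributes at most $2B$. Since $400B\log(1/\delta)+2B\le B\Lambda_K$, the additive terms total at most $7B\Lambda_K\log_2(2T)/\phi$. This gives (5). ∎

### 5.3 Linear regret of `DDRTS-GLM`

We first recall that algorithm. Its parameters are $v,\lambda,S>0$, a threshold $\gamma\in[1/(N+1),1/N)$, and resampling limits $M_t$.

Let $p_{i,\tau}$ be the probability with which arm $i$ is played in round $\tau$. For a vector $\beta_0$, define the pseudo-rewards

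$$
Y^{\beta_0}_{i,\tau}=\mu(X_{i,\tau}^\top\beta_0)+\frac{\mathbb I(a_\tau=i)}{p_{i,\tau}}\{Y_\tau-\mu(X_{i,\tau}^\top\beta_0)\},
$$

and let $\Gamma_t(\beta_0)$ be the root $\beta$ of

$$
\sum_{\tau=1}^t\sum_{i=1}^N\{Y^{\beta_0}_{i,\tau}-\mu(X_{i,\tau}^\top\beta)\}X_{i,\tau}=\lambda\beta.\tag{9}
$$

The algorithm draws $a_1$ uniformly and starts from $\beta_1=0$ and $G_1=\lambda I$. After round $t\ge2$ it sets

$$
\beta_t=\Gamma_t(\Gamma_t(\beta_t^S)),\qquad G_t=\lambda I+\sum_{\tau=1}^t\sum_{i=1}^N\mu'(X_{i,\tau}^\top\beta_{t-1})X_{i,\tau}X_{i,\tau}^\top,
$$

where $\beta_t^S$ is the maximum likelihood estimate projected onto the ball of radius $S$.

In round $t\ge2$ it draws independent vectors $\tilde\beta_i\sim\mathcal N(\beta_{t-1},v^2G_{t-1}^{-1})$ and proposes the arm maximizing $X_{i,t}^\top\tilde\beta_i$. Let $\tilde p_{i,t}$ be the probability that arm $i$ is proposed. A proposal with $\tilde p_{i,t}>\gamma$ is played. Any other proposal is redrawn, at most $M_t$ times, and the last proposal is played. KLP's theorem prescribes

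$$
v=\frac{\kappa}{L_1}\Big\{2\log\frac{N}{1-\gamma N}\Big\}^{-1/2},\qquad M_t=\frac{\log(t^2/\delta)}{\log(1/(1-\gamma))}.
$$

Our instance has $d=1$, $N=2$, constant contexts $X_{1,t}=1$ and $X_{2,t}=0$, and $\beta^*=1$. Rewards have density proportional to $e^{\theta y}$ on $[-1,1]$. Thus $\mu(\theta)=\coth\theta-1/\theta$, with $\mu(0)=0$. This is a smooth bijection from $\mathbb R$ to $(-1,1)$ with $\mu'>0$. Assumptions 1–5 hold with $S^*=B=r=1$ and $\phi=1/2$.

**Theorem 5.5 (Counterexample).** *For all $v,\lambda,S>0$ there is $p_0>0$ such that, for all $\gamma\in[1/3,1/2)$ and all $M_t$, `DDRTS-GLM` on this instance satisfies*

$$
\mathbb P\big(R(T)=(T-1)\mu(1)\ \text{for all }T\ge1\big)\ge p_0.
$$

The prescribed $v$ does not depend on $\delta$, so we may take $\delta<p_0/8$. The right side of (1) is $o(T)$. Hence (1) fails with probability greater than $8\delta$ for all large $T$.

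**Proof.** Fix $y\in(-1,0)$, and follow the trajectory $a_1=1$, $Y_1=y$, $a_2=a_3=\dots=2$. Arm 2 has context zero, so its rewards enter no estimate. Consequently

$$
\beta_t^S=\bar\beta:=\max\{-S,\mu^{-1}(y)\}<0\qquad\text{for all }t.
$$

Since $p_{1,1}=1/2$, equation (9) becomes

$$
\mu(\beta)+\frac{\lambda\beta}{t}=\frac{2y+(t-2)\mu(\beta_0)}{t}.
$$

The left side is increasing in $\beta$ and vanishes at $0$. So for $t\ge2$, the map $\Gamma_t$ sends negative numbers to negative numbers. As $t\to\infty$, the left side converges pointwise to the strictly increasing function $\mu$. So if the input of $\Gamma_t$ tends to $\bar\beta$, its output does too. Applying each fact twice gives

$$
\beta_t\le0\ \text{ for all }t,\qquad\beta_t\to\bar\beta<0,\qquad G_t/t\to\mu'(\bar\beta)>0.
$$

Let $F$ be the standard normal distribution function. Along the trajectory, the first proposal in round $t\ge2$ is arm 1 with probability

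$$
q_t(y)=F\big(\beta_{t-1}\sqrt{G_{t-1}}/v\big)\le\tfrac12.
$$

These numbers decay exponentially in $t$, so $\prod_{t\ge2}(1-q_t(y))>0$. Whenever arm 2 is proposed it is played, because $\tilde p_{2,t}\ge1/2>\gamma$. The probability of playing arm 1 in round 1 and never again is therefore at least

$$
p_0:=\frac12\int_{-1}^0\frac{e^y}{2\sinh1}\prod_{t\ge2}(1-q_t(y))\,dy>0.
$$

This number depends only on $v$, $\lambda$ and $S$. Each play of arm 2 costs $\mu(1)$. ∎

**Remark 5.6 (Where the original proof fails).** KLP bound martingales built from the factors $1-\mathbb I(a_\tau=i)/p_{i,\tau}$. They treat the increments as bounded on the event that every *played* arm had probability above $\gamma$, using their Lemma G.1. But the centering of these factors relies on the rare rounds that this event excludes. On the trajectory above, the factor of arm 1 equals $1$ for every $\tau\ge2$, and nothing cancels.

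**Remark 5.7 (The adjusted algorithm).** KLP's Appendix J gives proposal probability $\gamma/2$ to each arm with $\tilde p_{i,t}\le\gamma$, and splits the remainder equally among the other arms. This does not restore (1), with or without resampling.

Without resampling, arm 2 is played with probability at least $\gamma/2$ in every round. The regret is then almost surely linear.

With resampling, the estimates along our trajectory are unchanged, and arm 2 is played with probability at least $1/2$ in each round. After a time depending on $y$ but not on $\delta$, we have $q_t(y)\le\gamma$. From then on, arm 1 is played with probability at most $(\gamma/2)^{M_t}\le(1-\gamma)^{M_t}\le t^{-2}$. The infinite product is again bounded below by a positive quantity free of $\delta$.

## A Detailed proofs for Theorem 5.1

### A.1 Proof of Lemma 5.3

*Step 1. The problem is nearly quadratic.* Put $\theta_j=x_j^\top\beta^*$ and

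$$
H=\sum_j\mu'(\theta_j)x_jx_j^\top\succeq\kappa A,\qquad\tilde x_j=H^{-1/2}x_j,\qquad z=\sum_j\{Y_j-\mu(\theta_j)\}\tilde x_j.
$$

The cumulant generating function of $z$ is the strictly convex function

$$
\psi(u)=\log\mathbb Ee^{u^\top z}=\sum_j\big\{b(\theta_j+\tilde x_j^\top u)-b(\theta_j)-\mu(\theta_j)\tilde x_j^\top u\big\}.
$$

Under the substitution $\beta=\beta^*+H^{-1/2}u$, equation (2) reads $\nabla\psi(u)=z$. Also $\psi(0)=0$, $\nabla\psi(0)=0$ and $\nabla^2\psi(0)=I$.

Let $\mathcal B=\{u:\|u\|\le1.5\sqrt{d\ell}\}$. Since $\|\tilde x_j\|\le1/(200Bd\sqrt\ell)$, we have $2B|\tilde x_j^\top u|\le0.015/\sqrt d$ on $\mathcal B$. By (4), $\log\mu'$ is $2B$-Lipschitz, so each ratio $\mu'(\theta_j+\tilde x_j^\top u)/\mu'(\theta_j)$ is within $0.03/\sqrt d$ of $1$. Hence $\|\nabla^2\psi(u)-I\|_{\rm op}\le0.03/\sqrt d$ on $\mathcal B$. Integrating from $0$ gives

$$
\psi(u)\le0.515\|u\|^2,\qquad\|\nabla\psi(u)-u\|\le0.05\sqrt\ell\qquad(u\in\mathcal B).\tag{10}
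$$

*Step 2. A maximal inequality.* Let $w=(w_1,\dots,w_M)$ be a random tuple of unit vectors, independent of $z$, and suppose that $L:=\ell+\log M\le d\ell$. We claim that, with probability at least $1-2e^{-\ell}$ over $z$,

$$
\sigma:=\Big(\mathbb E_w\max_i(w_i^\top z)^2\Big)^{1/2}\le1.45\sqrt L.\tag{11}
$$

Put $a=\sqrt{2L}$, so that $\pm aw_i\in\mathcal B$. The function $y\mapsto\cosh(a\sqrt y)$ is convex on $[0,\infty)$, because its power series has nonnegative coefficients. Jensen's inequality and (10) give

$$
\mathbb E_z\cosh(a\sigma)\le\sum_{i=1}^M\mathbb E\cosh(aw_i^\top z)\le Me^{1.03L}.
$$

By Markov's inequality, $e^{a\sigma}\le2\cosh(a\sigma)\le e^{2.03L}$ except with probability $2e^{-\ell}$. Since $2.03/\sqrt2<1.45$, this proves (11).

*Step 3. Locating the estimator.* Apply (11) with $M=1$ and $w_1$ uniform on the standard basis. This gives $\|z\|\le1.45\sqrt{d\ell}$. By (10), the continuous map $u\mapsto z+u-\nabla\psi(u)$ then sends $\mathcal B$ into itself. Brouwer's theorem provides a fixed point $\hat u\in\mathcal B$, that is, a solution of $\nabla\psi(\hat u)=z$. The solution is unique in $\mathbb R^d$ by strict convexity, and $\|\hat u-z\|\le0.05\sqrt\ell$ by (10).

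*Step 4. Predictions.* Draw $\mathcal X=(X_1,\dots,X_N)$ from $\mathcal P_X$. Let $w_i$ be the direction of $H^{-1/2}X_i$, or a fixed unit vector if $X_i=0$. Put $\xi=\max_i|w_i^\top\hat u|$. Then

$$
(\mathbb E_{\mathcal X}\xi^2)^{1/2}\le1.5\sqrt{\bar\ell}.
$$

If $\bar\ell>d\ell$, this holds because $\hat u\in\mathcal B$. Otherwise it follows from $\|\hat u-z\|\le0.05\sqrt\ell$ and a second use of (11), with $M=N$.

Every policy satisfies

$$
|\pi(\mathcal X)^\top(\widehat\beta-\beta^*)|\le\xi\,\|\pi(\mathcal X)\|_{H^{-1}}\le\kappa^{-1/2}\,\xi\,\|\pi(\mathcal X)\|_{A^{-1}}.
$$

Integrate over $\mathcal X$ and apply the Cauchy–Schwarz inequality. The two uses of (11) fail with total probability at most $4e^{-\ell}$. ∎

### A.2 Proof of Lemma 5.4

Put $\epsilon=1/200$ and

$$
h_s(x)=\eta s\|x\|^2_{V_{s-1}^{-1}},\qquad\bar h=\frac1n\sum_{s=1}^nh_s,\qquad Q=\sum_{s=1}^nh_s[\pi_s].
$$

*Step 1. Comparing policies.* By the definition of $\pi_s$, every policy satisfies $(f+h_s)[\pi]\le(f+h_s)[\pi_s]$. Averaging over $s$ gives

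$$
f[\pi]+\bar h[\pi]\le\frac1n\sum_sf[\pi_s]+\frac Qn.\tag{12}
$$

Since $V_{s-1}\preceq V_n$, we have $\bar h(x)\ge\frac{\eta n}{2}\|x\|^2_{V_n^{-1}}$. It therefore suffices to prove $Q\le2\eta dn$.

Take $\pi=\pi_t$ in (12) and sum over $t$. The terms in $f$ cancel, leaving

$$
\sum_{t=1}^n\bar h[\pi_t]\le Q.\tag{13}
$$

*Step 2. A determinant inequality.* Define

$$
U=\sum_{t=1}^nh_t(x_t),\qquad W=\sum_{t=1}^n\frac1n\sum_{s\le t}h_s(x_t).
$$

The number $y=\|x_t\|^2_{V_{t-1}^{-1}}$ is at most $\epsilon$. As in the usual elliptical potential lemma (Abbasi-Yadkori, Pál and Szepesvári 2011),

$$
(1-\epsilon)y\le\log(1+y)=\log\frac{\det V_t}{\det V_{t-1}}.
$$

Multiply by $\eta t$ and sum by parts to get

$$
(1-\epsilon)U\le\eta\sum_{s=1}^n\log\det(V_{s-1}^{-1}V_n).
$$

For $a>0$, apply $\log y\le ay-1-\log a$ to the eigenvalues of $V_{s-1}^{-1}V_n$, which are positive. With $\omega(a)=a-1-\log a$, this gives

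$$
\log\det(V_{s-1}^{-1}V_n)\le d\,\omega(a)+a\sum_{t=s}^n\|x_t\|^2_{V_{s-1}^{-1}}.
$$

Choose $a=s/(2n)$. Since $\omega$ decreases on $(0,1]$,

$$
\sum_{s=1}^n\omega\Big(\frac{s}{2n}\Big)\le n\int_0^1\omega(u/2)\,du=\Big(\frac14+\log2\Big)n\le0.95n.
$$

Combining the last three displays yields

$$
(1-\epsilon)U\le0.95\,\eta dn+W/2.\tag{14}
$$

*Step 3. Concentration.* The $t$-th terms of $U$ and $W$ are determined by $\mathcal X_1,\dots,\mathcal X_t$ and lie in $[0,\epsilon^2\eta n/\ell]$. Their means given the past sum to $Q$ for $U$, and to at most $Q$ for $W$, by (13). By Lemma B.1, with probability at least $1-2e^{-\ell}$,

$$
U\ge(1-\epsilon)Q-\epsilon\eta n,\qquad W\le(1+\epsilon)Q+\epsilon\eta n.
$$

Substituting into (14) gives $(0.5-2.5\epsilon)Q\le(0.95+1.5\epsilon)\eta dn$. That is, $0.4875\,Q\le0.9575\,\eta dn$, so $Q\le2\eta dn$. ∎

## B Technical lemmas

**Lemma B.1 (Chernoff bound for adapted sums).** *Let $Z_t\in[0,c]$ be adapted to a filtration $(\mathcal F_t)$, and let $m_t=\mathbb E[Z_t\mid\mathcal F_{t-1}]$. Fix $\epsilon\in(0,1]$, $\ell>0$ and a sign. With probability at least $1-e^{-\ell}$, for all $n$,*

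$$
\pm\sum_{t\le n}(Z_t-m_t)\le\epsilon\sum_{t\le n}m_t+\frac{c\ell}{\epsilon}.
$$

**Proof.** We have $e^y\le1+y+y^2$ on $[-1,1]$, and $Z_t^2\le cZ_t$. Hence

$$
\mathbb E[e^{\pm\epsilon Z_t/c}\mid\mathcal F_{t-1}]\le e^{(\pm\epsilon+\epsilon^2)m_t/c}.
$$

So $\exp\{c^{-1}\sum_{t\le n}(\pm\epsilon(Z_t-m_t)-\epsilon^2m_t)\}$ is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, it ever exceeds $e^\ell$ with probability at most $e^{-\ell}$. ∎

**Lemma B.2 (Matrix Chernoff bound; Tropp 2012, Theorem 1.1).** *Let $Z_j$ be finitely many independent random symmetric $d\times d$ matrices with $0\preceq Z_j\preceq I$ and $\sum_j\mathbb EZ_j\succeq mI$. Then*

$$
\mathbb P\Big(\lambda_{\min}\Big(\sum_jZ_j\Big)\le m/2\Big)\le de^{-m/8}.
$$

## C Limitations

1. Theorem 5.1 recovers KLP's inequality, not their algorithm. `PEB-GLM` is not a form of Thompson sampling. Every reward of a completed epoch enters one fit, but each fit uses only its own epoch. We do not obtain the bound for a single estimator that pools all rounds.
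2. The algorithm takes $\kappa$ and $B$ as inputs, whereas the prescribed tuning of `DDRTS-GLM` uses $\kappa/L_1$. The bound $B$ is determined by the known reward family. The constant $C$ in the lower-order term is large and has not been optimized.
3. The instance of Section 5.3 has a fixed positive gap, so it satisfies KLP's margin condition. Theorem 5.5 therefore also refutes their logarithmic regret bound under that condition. We do not prove a replacement for that result.
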